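# The Natural LP for Minimum Violation Permutations Has Gap $n^{1/4+o(1)}$ with Polynomially Many Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex order for Bellman-Ford can be learned from past instances by solving the Minimum Violation Permutation (MVP) problem: order $n$ vertices so that none of $k$ given paths has many backward edges. Lattanzi, Svensson and Vassilvitskii showed that its natural linear program, with the objective constrained to be at least 1, has integrality gap $\tilde\Theta(\sqrt n)$. Their example has exponentially many paths, and they asked whether a $\mathrm{polylog}(k,n)$ factor is attainable. We show that relative to this program it is not, and we find the right exponent: for $n\le k\le 2^{n^{o(1)}}$ the gap is $n^{1/4+o(1)}$. We also strengthen their hardness result. MVP is NP-hard to approximate within $\log^{1-\varepsilon}n$. When $k$ is unrestricted, the Exponential Time Hypothesis excludes a factor $n^{\delta}$ for some $\delta>0$. Both hardness results hold even if the order may change in every pass.

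## 1. Introduction

An algorithm that repeatedly solves similar inputs can use the earlier ones to prepare advice for the later ones. The benefit depends on how well that advice can be computed. For Bellman-Ford, a natural form of advice is the order in which a pass scans the vertices. Every edge of a shortest path that points backward in this order costs one more pass.

Lattanzi et al. (2023) introduced MVP to describe the best order for a collection of instances. They rounded a linear program, LP-MVP, with a loss of $O(\sqrt{n\log n\log\log n})$, and gave an example with gap $\sqrt n$. By alternating among several orders, they reduced the loss to $O(\log(kn)\log n\log\log n)$. Assuming the V Label Cover conjecture, they also excluded every constant approximation factor.

Their example has $\sqrt n^{\sqrt n}$ paths, so its gap is smaller than $\log k$. A training set of polynomial size produces only polynomially many paths, and their results leave the gap in this regime almost completely open. They asked whether a single order can always be found within a $\mathrm{polylog}(k,n)$ factor. In this work we determine how well LP-MVP can be rounded in this regime, and we prove limits that apply to all efficient algorithms.

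### 1.1. Our Contributions

Throughout, the value of LP-MVP is required to be at least 1, as in the original analysis.

- We round LP-MVP with loss $n^{1/4+o(1)}$ whenever $k\le 2^{n^{o(1)}}$ (Sections 3.1 and 3.2).
- We construct instances with fewer than $n$ paths and gap $\Omega(n^{1/4})$. The exponent $1/4$ is therefore exact (Section 3.3).
- If the order may change between passes, we improve the loss to $O(\log n\log\log n+\log k)$ (Section 3.4).
- We show that this is close to optimal. For every $\varepsilon>0$, a loss of $\log^{1-\varepsilon}n$ is NP-hard to achieve, even when $k\le n$. For unrestricted $k$, the Exponential Time Hypothesis (ETH) excludes a loss of $n^\delta\log^{1-\varepsilon}(nk)$ for some $\delta=\delta(\varepsilon)>0$ (Section 4).

Our gap answers the question of Lattanzi et al. for guarantees measured against their relaxation. It does not exclude a $\mathrm{polylog}(k,n)$-approximation by other methods.

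### 1.2. Related Work

Besides Lattanzi et al. (2023), three lines of work are relevant. The first concerns cuts with min-max objectives. Charikar et al. (2017) and Kalhan et al. (2019) obtain $\tilde O(\sqrt n)$-approximations by cutting where few vertices lie near the boundary. Kalhan et al. also give a nearly matching integrality gap. We use this idea, together with ball growing (Leighton & Rao, 1999). Our exponent is smaller because the constrained edge sets are directed paths, which allows a threshold to be redrawn as a path advances. Our greedy removal of heavy chains is similar in spirit to the use of long chains for shortcut sets (Kogan & Parter, 2022).

The second concerns hardness with many objectives. Chekuri & Khanna (2004) excluded constant factors for vector scheduling. Almost logarithmic hardness is known, under quasi-polynomial assumptions, for that problem (Sandeep, 2021) and for min-max paths and cuts (Kasperski & Zieliński, 2009). Our reduction keeps the cycle gadget of Lattanzi et al. It starts from the projection games of Moshkovitz & Raz (2010), repeated as in Dinur & Steurer (2014).

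Finally, Hu & Kozma show that the shortest relaxation sequence valid for *all* weightings of a given graph is hard to approximate within $n^{1-\varepsilon}$. There the paths are implicit, and even checking a solution is co-NP-complete. In MVP the paths are listed in the input.

## 2. Preliminaries

An MVP instance consists of $k$ simple directed paths $P_1,\dots,P_k$ on a set $V$ of $n$ vertices. Let $E$ be the union of their edges. An order *reverses* $(u,v)$ if it puts $v$ before $u$. Its value is the largest number of reversed edges on one path, and $\mathrm{OPT}$ is the smallest value of an order. The relaxation LP-MVP is

$$\min T\quad\text{s.t.}\quad x(P_i)\le T\ \ \forall i,\qquad x(C)\ge1\ \ \text{for every directed cycle } C \text{ of }(V,E),\qquad x\ge0,\quad T\ge1 .$$

We write $\mathrm{LP}$ for its optimum. Let $\mathrm{gap}(n,k)$ be the largest ratio $\mathrm{OPT}/\mathrm{LP}$ over instances with at most $n$ vertices and at most $k$ paths.

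**Schedules.** Every MVP instance comes from shortest path instances. Add a source $s$ with an edge to every vertex. In the $i$th weighting, give weight 0 to $P_i$ and to the edge from $s$ to its first vertex. Give weight 1 to the other source edges, and weight 2 to all remaining edges.

A *schedule* is a sequence of orders of $V$, one for each pass. When a vertex is scanned, its incoming edges are relaxed. A schedule is *valid* if it ends with correct distances under all $k$ weightings. Repeating an optimal order $\mathrm{OPT}+1$ times is valid. An algorithm has *overhead* $\gamma$ if it always outputs a valid schedule with at most $\gamma(\mathrm{OPT}+1)$ passes. In particular, a $\gamma$-approximation for MVP gives overhead $\gamma$.

**Concentration.** Let $Y$ be a sum of independent variables with values in $[0,J]$. Since $e^z\le1+2z$ on $[0,1]$, Markov's inequality applied to $e^{Y/J}$ gives, for every $\ell>0$,

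$$\Pr\big[\,Y>2\,\mathbb E Y+J\ell\,\big]\le e^{-\ell}.\tag{1}$$

We write $\log$ for the binary logarithm.

## 3. Nearly Tight Bounds on the Integrality Gap

Fix a feasible solution $(x,T)$, and let $d(u,v)$ be the distance from $u$ to $v$ under edge lengths $x$. The cycle constraints give

$$d(u,v)+d(v,u)\ge1\qquad\text{for } u\ne v.\tag{2}$$

A *sequence* is a list of distinct vertices, and a *step* is a pair of consecutive entries. The *length* of a sequence is the sum of $d$ over its steps. A sequence is *short* if its length is at most 1. We use two facts repeatedly:

- Restricting a sequence to a subset of the vertices does not increase its length.
- A sequence of length at most $a$ can be split greedily into pieces of length at most $b$ by deleting at most $a/b$ steps.

Assume that $n$ is large, and set

$$h=\lceil \tfrac12\sqrt{\log n}\,\rceil,\qquad D=2^h,\qquad \lambda=D^h,\qquad \ell=c\ln(nk),$$

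where $c$ is a large constant. Then $n^{1/4}\le\lambda\le n^{1/4}2^{O(h)}$.

Our rounding splits vertex sets by comparing a potential with a threshold. The difficulty is that a short path can oscillate across one threshold many times. We show that on an already ordered set of $\lambda^3$ vertices, the threshold can be redrawn so that each random choice affects only about $\lambda$ steps. We obtain such ordered sets by recursion, at a cost of about $n/\lambda^3$. The two costs balance at $\lambda\approx n^{1/4}$.

### 3.1. Two-coloring an ordered set

Let $X$ be a totally ordered set with $1\le|X|\le\lambda^3$. We refer to its order as *time*. Each $v\in X$ has a real *level* $y(v)$. We first adjust the levels so that no descending strip contains many relevant points.

**Lemma 3.1.** *In polynomial time one can find levels $y'$ and a set of* live *points of $X$ such that:*

*(a) $y-3\lambda\le y'\le y$.*

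*(b) If $u$ precedes $v$, then $y'(v)-y'(u)\le\max\{0,\,y(v)-y(u)\}$.*

*(c) If $u$ precedes $v$, $y(v)-y(u)\le1$, and $u,v$ are not both live, then $y'(v)\le y'(u)$.*

*(d) For every nonincreasing $f:X\to\mathbb R$, at most $|X|/\lambda$ live points satisfy $f(v)\le y'(v)\le f(v)+1$.*

*Proof.* Start with $y'=y$ and all points live. While some $f$ violates (d), kill the live points that it counts. Then replace every level $s_v=y'(v)$ by $H(s_v,t_v)$, where

$$t_v=f(v)-1,\qquad H(s,t)=\min\{s,\max\{t,s-3\}\}.$$

This collapses the strip between $f-1$ and $f+2$. Each iteration kills more than $|X|/\lambda$ points, so there are at most $\lambda$ iterations. This proves (a) and (d).

The function $H$ is nondecreasing in both arguments and 1-Lipschitz in $s$. If $u$ precedes $v$, then $t_v\le t_u$, so

$$H(s_v,t_v)-H(s_u,t_u)\le\max\{0,s_v-s_u\}.$$

This gives (b). It also shows that (c) need only be checked in an iteration that kills $u$ or $v$. At that time $s_v\le s_u+1$.

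- If $u$ is killed, its new level is $t_u$. Since $s_v\le t_u+3$, the new level of $v$ is at most $\max\{t_v,s_v-3\}\le t_u$.
- If $v$ is killed, its new level is $t_v$. Since $s_u\ge t_v$, the new level of $u$ is at least $\min\{s_u,t_u\}\ge t_v$.

Finally, a violating $f$ can be replaced by the running minimum of the levels that it counts. Its values are then current levels, so dynamic programming finds one if any exists. □

**The random coloring.** For $0\le j\le h$, let $c_j=\lambda^3(2/D^2)^j$. These are integers, and $c_h=D\lambda$. A *box* of stage $j$ is a pair $(G,I)$, where $G$ is a time interval of $X$ and $I$ is a real interval $[a,a+\lambda/D^j)$. Its *load* is the number of live $v\in G$ with $y'(v)\in I$. At stage $j$, the time intervals of the boxes will partition $X$ and every load will be at most $c_j$.

Stage 0 has the single box $(X,[0,\lambda))$. Each box $(G,I)$ of stage $j<h$ is refined independently as follows.

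1. Divide $I$ into $D$ equal intervals. Choose $I'$ uniformly among the $D/2$ of smallest load. Its load is at most $2c_j/D=Dc_{j+1}$.
2. Number the live points of $G$ with $y'\in I'$ in time order. Choose a uniform residue modulo $c_{j+1}$, and cut $G$ just after each point whose number has that residue.
3. Pair each nonempty part with $I'$. This gives at most $D+1$ children, each of load at most $c_{j+1}$.

The boxes of stage $h$ are *final*, and they have $|I|=1$. Each draws an independent uniform threshold $\theta\in I$. It colors $v\in G$ *high* if $y'(v)>\theta$, and *low* otherwise.

A *run* is a sequence in $X$ that moves forward in time and along which the increases of $y$ sum to at most 1. An *ascent* is a step from a low point to a high point. It is *inner* if both points lie in the time interval of one final box, and *outer* otherwise.

**Lemma 3.2.** *The coloring has the following properties.*

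*(i) Points with $y\le0$ are low, and points with $y\ge4\lambda$ are high.*

*(ii) Condition on the final boxes. A step $(u,v)$ of a run is an inner ascent with probability at most $\max\{0,y(v)-y(u)\}$. Any family of vertex-disjoint runs has at most $D\lambda$ inner ascents in each final box.*

*(iii) A fixed run has at most $4h|X|/\lambda^3$ outer ascents in expectation.*

*(iv) With probability at least $1-he^{-\ell}$, a fixed run has at most $J:=3hD\ell\cdot19^h$ outer ascents.*

*Proof.* All thresholds lie in $[0,\lambda)$, so (i) follows from (a). The probability bound in (ii) follows from (b). By (c), both ends of an inner ascent are live. Their $y'$-levels differ by at most 1 and lie on opposite sides of $\theta$, so one of them lies in $I$. Distinct ascents share no vertex. Their number is therefore at most the load, which proves (ii).

Now fix a run $Q$. Let $f(w)$ be the minimum of $y'$ over the entries of $Q$ up to time $w$, extended constantly before the first entry. Then $f$ is nonincreasing, and (b) gives $f\le y'\le f+1$ on $Q$. For an interval $I$, write $I^+=(\inf I-1,\ \sup I)$.

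Consider an outer ascent $(u,v)$. Let $(G,I)$ be the last box with $u,v\in G$, let $j$ be its stage, and let $I'$ be its chosen interval. The thresholds of $u$ and $v$ both lie in $I'$. Hence $f(u)<\sup I'$ and $f(v)>\inf I'-1$, and so

$$f(w)\in (I')^+\quad\text{for all } w \text{ from } u \text{ to } v \text{ inclusive}.\tag{3}$$

For (iii), observe that $G$ was cut just after some live $w$ with $u\le w<v$ in time and $y'(w)\in I'$. Different steps give different points $w$. By (3), $|y'(w)-f(w)|\le2|I'|$. Applying (d) to $4|I'|$ translates of $f$ shows that at most $4|X|/D^{j+1}$ live points satisfy this inequality.

For a fixed such point, its level lies in the chosen interval in each of the first $j+1$ refinements with probability at most $(2/D)^{j+1}$. It then causes a cut with probability $1/c_{j+1}$. The expected number of outer ascents arising at stage $j$ is thus at most

$$\frac{4|X|}{D^{j+1}}\cdot\Big(\frac2D\Big)^{j+1}\cdot\frac1{c_{j+1}}=\frac{4|X|}{\lambda^3}.$$

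Summing over $j<h$ proves (iii).

For (iv), associate three quantities with a box $(G,I)$:

$$F=[\min_G f,\ \max_G f],\qquad \chi=\mathbf 1\{F\cap I^+\ne\emptyset\},\qquad \tau=|F\cap I|/|I|.$$

Let $\Phi_j$ be the sum of $\chi+D\tau$ over the boxes of stage $j$. Charge the ascent $(u,v)$ above to the child containing $u$. By (3), this child has $\chi=1$. It is charged only once, because $Q$ leaves its time interval only once. So the number of outer ascents is at most $\Phi_1+\dots+\Phi_h$.

The children of a box with $\chi=0$ contribute nothing. Suppose a box has $\chi=1$. Since $|I'|\ge1$, at most $D\tau+3$ of its subintervals $I'$ satisfy $F\cap(I')^+\neq\emptyset$. The expected sum of $\chi$ over its children is therefore at most

$$(D+1)\cdot\frac2D\cdot(D\tau+3)\le3D\tau+9.$$

As $f$ is monotone, the children's intervals $F$ have disjoint interiors. Their values of $\tau$ thus sum to at most $|F\cap I'|/|I'|$, which is at most 1 and has expectation at most $2\tau$.

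Altogether, the children contribute at most $3D$ to $\Phi_{j+1}$, and at most $9(\chi+D\tau)$ in expectation. Conditioning on stage $j$ and applying (1), we get $\Phi_{j+1}\le18\Phi_j+3D\ell$, except with probability $e^{-\ell}$. Since $\Phi_0\le D+1$, induction gives $\Phi_j\le3D\ell\cdot19^j$. □

### 3.2. Rounding the linear program

The levels come from the following standard ball-growing argument. Let $L=2\log n+4$.

**Lemma 3.3.** *For every $S\subseteq V$ with $|S|\ge2$, one can find in polynomial time a function $\psi_S:V\to[0,1]$ such that $\psi_S(v)-\psi_S(u)\le L\,d(u,v)$ for all $u,v$. Moreover, $\psi_S$ takes each of the values 0 and 1 on at least $|S|/16$ vertices of $S$.*

*Proof.* Start with $R=S$. While $|R|>3|S|/4$, pick $z\in R$. By (2), the open out-ball and in-ball of radius $1/2$ around $z$ meet only in $z$. One of them contains at most $(|R|+1)/2\le3|R|/4$ vertices of $R$. In that direction, let $B_i\subseteq R$ be the closed ball of radius $i/L$. Some $0\le i\le\log n$ has $|B_{i+1}|\le2|B_i|$, and $(i+1)/L<1/2$. Call $B_i$ a *core*, and remove $B_{i+1}$ from $R$.

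At the end, $|R|\ge3|S|/16$ and the cores contain at least $|S|/8$ vertices. The distance from an out-core to $R$ is at least $1/L$, and so is the distance from $R$ to an in-core. Taking $R$ and the larger of the two unions of cores gives sets $S_0,S_1$ of size at least $|S|/16$ with $d(S_0,S_1)\ge1/L$. Set $\psi_S(v)=\min\{1,L\,d(S_0,v)\}$. □

Along a short sequence, the increases of $\psi_S$ sum to at most $L$. Hence its decreases sum to at most $L+1$.

A *layout* of $U\subseteq V$ is an order of $U$, divided into intervals of at most $\lambda^3$ vertices called *blocks*. A step is a *break* if it is reversed or joins different blocks. Let $\rho=\lceil11\log n\rceil$, and let $A\ge8\rho$ be an even integer to be chosen later.

---

**Algorithm 1** Recursive Layout

**Input:** A set $U\subseteq V$. **Output:** A layout of $U$.

If $|U|\le1$, return the trivial layout. Otherwise maintain an ordered partition of $U$ into *classes*, initially the single class $U$, and perform $\rho$ rounds of the following.

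1. For each class $S$ with $|S|\ge2$, form the *slabs* $\{v\in S:\frac{i-1}A<\psi_S(v)<\frac iA\}$ for $i\in[A]$. Independently for each class, choose a slab uniformly among the $A/2$ smallest.
2. For the chosen $i$, put $y_S=(4\lambda+2)(A\psi_S-i+1)-1$. The slab is then given by $-1<y_S<4\lambda+1$. Color the vertices of $S$ below it low, and those above it high.
3. Recursively compute a layout of the union $W$ of the chosen slabs. A *cell* is a nonempty intersection of one of its blocks with a chosen slab.
4. Color the cells independently as in Section 3.1, using the order of $W$ as time and $y_S$ as the level.
5. Replace each such class $S$ by its high part followed by its low part.

Return the final order. Its blocks are the maximal classes of size at most $\lambda^3$ that arose.

---

Each part of $S$ has at most $15|S|/16$ vertices, so the final classes are singletons. Also, $|W|\le2|U|/A$ in every round.

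**Lemma 3.4.** *There is $K=(2^h\ell)^{\Theta(1)}$, independent of $A$, with the following property. Fix at most $nk$ short sequences in $U$. Suppose each recursive call produces at most $\beta$ breaks on each sequence restricted to $W$. Then, except with probability $(nk)^{-3}$, the output has at most $K(\beta+A\lambda)$ breaks on each sequence.*

*Proof.* We apply (1) and Lemma 3.2(iv) only $(nk)^{O(1)}$ times. For a large enough constant $c$ in the definition of $\ell$, all these estimates hold with the stated probability. Fix one of the sequences, $Q$.

*Ascents in one round.* We count the ascents of $Q$ whose ends belong to the same class. Condition on the slabs and on the layout of $W$. Put $\Gamma=(4\lambda+2)AL$, so that $y_S(v)-y_S(u)\le\Gamma d(u,v)$.

Delete at most $\Gamma$ steps to split $Q$ into pieces of length at most $1/\Gamma$. Restrict these pieces to $W$ and split them at the breaks. This leaves at most $\Gamma+\beta+1$ sequences, which we call *strands*. A strand stays in one block and moves forward in time. Its restriction to any cell is a run.

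Let $(u,v)$ be an ascent in a class $S$ that was not deleted. By Step 2 and Lemma 3.2(i), $y_S(u)<4\lambda$ and $y_S(v)>0$. As $y_S(v)-y_S(u)\le1$, both ends lie in the slab. Unless this step is one of the at most $\beta$ breaks, it is therefore an inner or outer ascent of one of our runs.

The cells met by a strand have total size at most $\lambda^3$. By Lemma 3.2(iii), the strand has at most $4h$ outer ascents in expectation. Truncate each cell's count at $J$, which by (iv) changes nothing outside the failure event. The cells are independent, so (1) gives at most $8h+J\ell$ outer ascents per strand.

For inner ascents, condition on all final boxes. By Lemma 3.2(ii), the expected number on $Q$ is at most $\Gamma$, and each independent threshold contributes at most $D\lambda$. By (1), there are at most $2\Gamma+D\lambda\ell$.

The number of ascents in the round is thus at most

$$a:=3\Gamma+\beta+D\lambda\ell+(\Gamma+\beta+1)(8h+J\ell)\ \le\ (2^h\ell)^{O(1)}(\beta+A\lambda).$$

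A step is reversed in the output exactly when it is an ascent in the round that separates its ends. So at most $\rho a$ steps are reversed.

*Steps between blocks.* Call a class *large* if it has more than $\lambda^3$ vertices. At most $n/\lambda^3\le\lambda$ classes are large at any time. Let $\Delta_t$ count the steps of $Q$ separated inside large classes during the first $t$ rounds. The number of steps between blocks is $\Delta_\rho$.

A *segment* is a maximal contiguous part of $Q$ within one class. Let $\sigma(S)$ be the number of segments in $S$. At the start of round $t+1$,

$$\sigma(S)\le1+\rho a\quad\text{for every class } S,\qquad \sum_{S\text{ large}}\sigma(S)\le1+\Delta_t.\tag{4}$$

The first bound holds because a segment with $j$ ascents yields at most $j+1$ segments of each color. For the second, a segment in a large class ends either at the end of $Q$ or at a step already separated inside a large class.

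Within a segment, the number of high-to-low steps is at most the number of ascents, plus one if the segment starts high and ends low. Consider the segments of this last kind.

If neither end is in the slab, then $\psi_S$ drops by at least $1/A$ across the segment. There are at most $A(L+1)$ such segments per class. The number of segments of $S$ with an end in the slab is at most $\sigma(S)$. Its expectation over the choice of slab is at most $4\sigma(S)/A$, and these choices are independent. By (1) and (4),

$$\Delta_{t+1}\le\Delta_t+2a+\lambda A(L+1)+\frac8A(1+\Delta_t)+(1+\rho a)\ell .$$

Since $8/A\le1/\rho$, it follows that

$$\Delta_\rho\le e\rho\,\big(2a+\lambda A(L+1)+1+(1+\rho a)\ell\big).$$

Both $\rho$ and $L$ are $O(\ell)$, so $\rho a+\Delta_\rho$ satisfies the claimed bound. □

**Theorem 3.5.** *Given a solution of LP-MVP of value $T\ge1$, a randomized polynomial-time algorithm finds, with high probability, an order of value at most*

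$$T\cdot n^{1/4}\cdot2^{O\left(\log^{3/4}n+\sqrt{\log n\,\log\log(nk)}\right)}.$$

*For $k\le2^{n^{o(1)}}$, this is $T\cdot n^{1/4+o(1)}$.*

*Proof.* Let $z=\sqrt{\log n\log K}$. Since $\log K=O(\sqrt{\log n}+\log\log(nk))$, it suffices to achieve value $T\lambda2^{O(z)}$. If $K>n$, any order does so. Otherwise take $A=2^{1+\lceil z\rceil}$, which lies between $8\rho$ and $4n$ for large $n$.

Delete at most $T$ edges from each path to split it into at most $T+1$ short sequences. There are at most $nk$ sequences in total. Run Algorithm 1 on $V$.

The inputs to the recursive calls made directly from $U$ have total size at most $2\rho|U|/A\le|U|/4$. Hence there are $O(n)$ nontrivial calls. The running time is polynomial, and with high probability the estimates of Lemma 3.4 hold in every call.

The recursion has depth $r\le1+(\log n)/z$. Using $K\le 2^z$, we get $K^r\le2^{2z}$. Each sequence therefore has at most $(K+\dots+K^r)A\lambda=\lambda2^{O(z)}$ breaks. Each path has at most $T+(T+1)\lambda2^{O(z)}$ reversed edges. □

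### 3.3. A matching example with few paths

In the next construction, an order must break each of many cycles in one of two ways. The first is expensive for a single short path. The second is cheap once, but its costs accumulate on a few long paths of fractional length zero.

**Theorem 3.6.** *For every integer $q\ge2$, there is an MVP instance with $2q^4$ vertices and $q^3+q$ paths for which $\mathrm{LP}=1$ and $\mathrm{OPT}\ge q$.*

*Proof.* Take vertices $a^{i,j}_r$ and $b^{i,j}_r$ for $i\in\mathbb Z_q$, $j\in[q^2]$ and $r\in[q]$. Define *zigzags* and *connectors* by

$$Z_{i,j}:\quad a^{i,j}_1\to b^{i,j}_1\to a^{i,j}_2\to b^{i,j}_2\to\dots\to a^{i,j}_q\to b^{i,j}_q,$$

$$C_{i,j}:\quad b^{i,j}_1\to b^{i,j}_2\to\dots\to b^{i,j}_q\to a^{i+1,j}_1\to a^{i+1,j}_2\to\dots\to a^{i+1,j}_q .$$

The $i$th *row* is the concatenation $C_{i,1}C_{i,2}\cdots C_{i,q^2}$. The input paths are the $q^3$ zigzags and the $q$ rows.

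Call the edges $a^{i,j}_r\to b^{i,j}_r$ *rungs*. Set $x=1/q$ on rungs and $x=0$ elsewhere. Each zigzag has $x$-length 1, and each row has $x$-length 0.

No edge decreases $j$, so $j$ is constant on every cycle. For fixed $j$, an edge either moves forward within the vertex list of one zigzag or goes from $b^{i,j}_q$ to $a^{i+1,j}_1$. A cycle must therefore visit all $q$ zigzags with this $j$, entering each at an $a$-vertex and leaving from a $b$-vertex. It uses a rung in each of them. Thus $x$ is feasible and $\mathrm{LP}=1$.

Now fix any order. If it reverses all rungs of some zigzag, its value is at least $q$. Otherwise, choose an unreversed rung in every zigzag. For each $j$, the chosen rungs are joined into a cycle by subpaths of the connectors $C_{i,j}$. One of these connectors must contain a reversed edge. This gives $q^2$ reversed edges on $q$ rows, so some row contains at least $q$. □

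Taking $q=\lfloor(n/2)^{1/4}\rfloor$ and applying Theorem 3.5 gives our main result.

**Corollary 3.7.** *If $n\le k\le2^{n^{o(1)}}$, then $\Omega(n^{1/4})\le\mathrm{gap}(n,k)\le n^{1/4+o(1)}$.*

### 3.4. Consequences for Bellman-Ford

On the instances of Theorem 3.6, every fixed order needs $\Omega(n^{1/4})$ passes for some weighting. Changing the order between passes removes this obstacle.

We use the following result of Even et al. (1998). Let $x\ge0$ satisfy the cycle constraints, and let $w$ be nonnegative integer edge weights. In polynomial time one can find an order whose reversed edges have weight at most $\alpha\sum_e w_ex_e$, where $\alpha=O(\log n\log\log n)$.

**Proposition 3.8.** *A valid schedule with $O(\alpha\cdot\mathrm{LP}+\log k)$ passes can be found in polynomial time. Its overhead is $O(\log n\log\log n+\log k)$.*

*Proof.* Take an optimal $x$. Split each path into at most $p=\lfloor4\alpha\,\mathrm{LP}\rfloor+1$ consecutive subpaths. Each subpath is either a single edge or *light*, meaning that its $x$-length is at most $1/(2\alpha)$. One initial pass settles the first vertex of each path, and all vertices off that path, in the corresponding weighting.

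Give weight $2^r$ to an unfinished path with $r$ subpaths remaining. Let $w_e$ be the total weight of the paths whose next subpath is light and contains $e$. The theorem of Even et al. gives an order whose reversed edges weigh at most half the total path weight.

A pass in this order completes every next subpath that has no reversed edge or is a single edge. So paths carrying at least half the weight advance, and the total weight falls to at most $3/4$ of its previous value. It starts at no more than $k2^p$, so $O(p+\log k)$ passes suffice. □

## 4. Hardness of Approximation

We now turn to lower bounds that do not depend on a relaxation.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has overhead $\log^{1-\varepsilon}n$, even on instances with $k\le n$.*

*(b) Assuming ETH, there is $\delta>0$ such that no deterministic algorithm running in time $\mathrm{poly}(n,k)$ has overhead $n^\delta\log^{1-\varepsilon}(nk)$.*

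*The same bounds hold for the approximation ratio of MVP.*

Part (a) nearly matches Proposition 3.8 for polynomial $k$. Part (b) uses up to $2^{n^{\Theta(1)}}$ paths. It shows that, under ETH, the $\tilde O(\sqrt n)$ ratio of Lattanzi et al. cannot be lowered to $n^{o(1)}$ for all $k$.

We reduce from projection games. Such a game has a bipartite graph, a left alphabet $\Sigma$, a right alphabet $\mathbb Z_q$, and a map $\pi_e:\Sigma\to\mathbb Z_q$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* of the game is the largest fraction of edges satisfied by one labeling. We use two known results.

- **Moshkovitz & Raz (2010); see also Moshkovitz (2015).** There is a constant $c_0$ such that, for $N^{-1/c_0}\le\eta\le1/2$, 3SAT of size $N$ reduces to a biregular projection game of size at most $(N/\eta)^{c_0}$. Its degrees, $q$, and $\ln|\Sigma|$ are all at most $\eta^{-c_0}$. Its value is 1 for satisfiable formulas and at most $\eta$ otherwise. The reduction takes time polynomial in the size of the game and in $|\Sigma|$.
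- **Dinur & Steurer (2014, Corollary 1.3).** The $r$-fold parallel repetition of a projection game of value at most $\eta$ has value at most $(4\eta)^{r/4}$.

The reduction creates one layer for each pass of the schedule. It is given in Appendix A.

## 5. Conclusion

For training sets of polynomial size, the $\tilde O(\sqrt n)$ rounding of LP-MVP can be improved to $n^{1/4+o(1)}$, and no smaller exponent is possible. If the order may change between passes, the best polynomial-time overhead in this regime lies between $\log^{1-\varepsilon}n$ and $O(\log n\log\log n)$, assuming $\mathrm P\ne\mathrm{NP}$. We have not determined the integrality gap for $k=2^{n^\gamma}$ with $0<\gamma<1/2$, or the best exponent $\delta$ in Theorem 4.1.

## A. Proof of Theorem 4.1

Put $\xi=\varepsilon/3$. Implicit constants may depend on $\xi$. Let $R\le N$ be a large integer, chosen below. Apply the two cited results with $r=\lceil8c_0/\xi\rceil$ and $\eta=R^{-4/r}/4$. We obtain a biregular game of size $N^{O(1)}$ whose value is either 1 or at most $1/R$. Its degrees and its right alphabet size $q\ge2$ are $R^{O(1)}$, and $\ln|\Sigma|=O(R^\xi)$. Set $M=\lceil\ln|\Sigma|\rceil+3$.

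**Construction.** Create a vertex $(t,v,\sigma)$ for each $t\in[R]$, each right vertex $v$, and each $\sigma\in\mathbb Z_q$.

Consider a left vertex $u$, edges $e_t=(u,v_t)$ for $t\in[R]$ with repetitions allowed, and labels $\sigma_1,\dots,\sigma_R\in\mathbb Z_q$. Call this choice *admissible* if every $a\in\Sigma$ satisfies $\pi_{e_t}(a)=\sigma_t$ for at most $M$ indices $t$. For every admissible choice, include the path

$$(1,v_1,\sigma_1)\to(1,v_1,\sigma_1+1)\to\dots\to(R,v_R,\sigma_R)\to(R,v_R,\sigma_R+1).$$

Then $n=N^{O(1)}$. Both $k$ and the construction time are at most $N^{O(1)}R^{O(R)}$.

**Yes case.** Let $g$ be a labeling that satisfies all edges. Order the groups $(t,v,\cdot)$ lexicographically by $(t,v)$. Within a group, list the labels as $g(v)+1,g(v)+2,\dots,g(v)$.

A path then has one reversed edge for each $t$ with $\sigma_t=g(v_t)=\pi_{e_t}(g(u))$, and no others. Admissibility gives $\mathrm{OPT}\le M$.

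**No case.** We show that no schedule with $R$ passes is valid. This also excludes shorter schedules.

The order of pass $t$ reverses some edge of the cycle formed by the edges $(t,v,\sigma)\to(t,v,\sigma+1)$. Let $g_t(v)$ be such a $\sigma$. Since the game has value at most $1/R$, every $t$ satisfies

$$\mathbb E_u\ \max_{a\in\Sigma}\ \Pr_{e=(u,v)}\big[\pi_e(a)=g_t(v)\big]\le1/R .$$

Fix a left vertex $u$ for which these maxima sum over $t$ to at most 1. Choose the edges $e_t=(u,v_t)$ independently and uniformly, and put $\sigma_t=g_t(v_t)$.

For each $a\in\Sigma$, the expected number of indices with $\pi_{e_t}(a)=\sigma_t$ is at most 1. By (1), this number exceeds $M$ with probability at most $1/(e|\Sigma|)$. By a union bound, some choice is admissible, and its path belongs to the instance.

Use the weighting associated with this path, and write $p_t=(t,v_t,\sigma_t)$ and $p'_t=(t,v_t,\sigma_t+1)$. A vertex can acquire distance estimate 0 only from its predecessor on the zero-weight path. We claim that $p'_t$ has a nonzero estimate after pass $t$.

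Indeed, $p_t$ has a nonzero estimate before pass $t$. This is clear for $t=1$, and otherwise follows from the claim for $p'_{t-1}$. Pass $t$ scans $p'_t$ before $p_t$, which proves the claim. Hence the estimate of $p'_R$ is still wrong after the last pass.

**Parameters.** An algorithm with overhead at most $R/(M+1)=\Omega(R^{1-\xi})$ outputs at most $R$ passes in the yes case, and more than $R$ in the no case. It therefore decides satisfiability.

For (a), take $R=\lceil\log^{1-\xi}N\rceil$. The reduction runs in polynomial time, and adding isolated vertices ensures $k\le n=N^{O(1)}$. The gap is $\Omega(\log^{1-2\xi}N)$, which exceeds $\log^{1-\varepsilon}n$ for large $N$.

For (b), take $R=\lceil\sqrt N\rceil$. Then $\log(nk)=O(R\log R)$, so for large $N$ the gap exceeds $R^{\xi}\log^{1-\varepsilon}(nk)$. Since $n=R^{O(1)}$, we have $R^\xi\ge n^\delta$ for some constant $\delta>0$. An algorithm as in (b) would thus decide 3SAT of size $N$ in time $2^{O(\sqrt N\log N)}$. By the sparsification lemma (Impagliazzo et al., 2001), this contradicts ETH. □
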